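# Bandit Multiple Hypothesis Testing at Small Gaps: An Unknown Base Arm Can Cost a Factor of m+1

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

An agent compares the arms $\mathcal M=\{1,\dots,m\}$ with a base arm $0$. In round $t$ it sees $X_i^t=\mu_i+n_i^t$ for every arm, where the noise is centered, independent across arms and iid across rounds. Given $\epsilon>0$, the *label* of arm $i$ is "close" if $|\mu_i-\mu_0|<\epsilon$ and "different" if $|\mu_i-\mu_0|>\epsilon$. An *instance* has no arm on the boundary $|\mu_i-\mu_0|=\epsilon$.

After $S$ rounds the agent stops and accepts or rejects each arm. Let $E_1$ be the probability that it rejects some close arm, and $E_2$ the probability that it accepts some different arm. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$ as bounds for these family-wise error rates (FWER).

To treat known and unknown $\mu_0$ together, let $X_0^t$ be the average of $r\in\{1,2,\dots,\infty\}$ pulls. For $r=\infty$ the agent is given $X_i^t-\mu_0$, so in that case every mean vector has base coordinate $0$.

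**Assumption 1.** For a known $s>0$ and all real $z$, we have $\mathbb Ee^{zn_i^t}\le e^{z^2s^2/2}$ for $i\in\mathcal M$, and $\mathbb Ee^{zn_0^t}\le e^{z^2s^2/(2r)}$.

An instance is *Gaussian* if equality holds throughout. A possibly randomized algorithm is *valid* if, on every instance satisfying Assumption 1, it stops almost surely with $E_1\le\alpha$ and $E_2\le\beta$. It is *Gaussian-valid* if this holds on Gaussian instances.

This is the problem of [1], where $\sigma=2s$ and $r\in\{1,\infty\}$. Let $d$ be the smallest distance of an arm to the boundary. For known $\mu_0$ and $\alpha=\beta$, the run time in [1] is $O(T^*)$, where $T^*=2s^2d^{-2}\log(4mT^{*2}/\alpha)$. An unknown $\mu_0$ is handled there by doubling the confidence radius, which costs a factor of about four. We determine what should replace $T^*$ and what an unknown $\mu_0$ must cost.

For a mean vector $x$, define the gaps $d_i(x)=\big||x_i-x_0|-\epsilon\big|$, with sorted values $d_{(1)}\le\dots\le d_{(m)}$. Put $\ell_i(x)=\log(1/\alpha)$ if arm $i$ is different under $x$, and $\ell_i(x)=\log(1/\beta)$ if it is close. Let $h=\min(\epsilon,s)$ and $\|x\|^2=rx_0^2+\sum_{i\in\mathcal M}x_i^2$, with $\infty\cdot0=0$.

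For nonempty $J\subseteq\mathcal M$, let $D_J(x)$ be the distance in this norm from $x$ to the set of vectors that have every arm of $J$ on the boundary. Define

$$\ell_J=\max_{i\in J}\ell_i,\qquad \rho_J=\frac{\min(h,\ \min_{i\notin J}d_i)}{\max_{i\in J}d_i},\qquad L_J=\log(1+\log^+\rho_J),$$

$$T^\sharp=2s^2\max_{J\ne\emptyset}\frac{\ell_J+L_J}{D_J^2},\qquad U=s^2\max\Big\{\frac1{h^2},\ \max_{n\le m}\frac{\log(n+1)+n/r}{d_{(n)}^2}\Big\}.\tag{1}$$

Both quantities in (1) are infinite if a gap is zero. When no argument is shown, it is $\mu$. If $d\le h$, then $U\le2ms^2/d^2$.

Thus $T^\sharp$ charges an iterated logarithm only for a jump in the sorted gaps, and all arms below the jump share the charge. We prove three results.

1. For each $\eta\in(0,1)$, a valid algorithm has $\mathbb E[S]\le(1+\eta)T^\sharp+O_\eta(U)$ on every instance (Theorems 2 and 3).
2. Every Gaussian-valid algorithm needs $(1-\eta)T^\sharp-O_\eta(ms^2/d^2)$ rounds, with probability at least $1-\alpha-\beta-\eta$, on most Gaussian instances with gaps at most $h$. Here "most" refers to log-uniform ratios of consecutive gaps, with arbitrary upper limits (Theorem 5).
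3. In the Gaussian model, the worst-case factor lost in expected run time by not knowing $\mu_0$ is exactly $1+m/r$ (Theorem 8). In the setting of [1] this is $m+1$.

| Base arm | Signed offsets from the boundary | $T^\sharp d^2/(2s^2)$ |
|---|---|---|
| known | any signs | $\max\{\ell,\ (\ell+L)/m\}$ |
| unknown, $r=1$ | half $+d$, half $-d$ | $\max\{2\ell,\ (\ell+L)/m\}$ |
| unknown, $r=1$ | all $+d$ | $\max\{2\ell,\ (\ell+L)(m+1)/m\}$ |

*Table 1: Equal gaps $d\le h/(2m)$, with $\alpha=\beta=e^{-\ell}$ and $L=\log(1+\log(h/d))$.*

For one arm, Farrell [2] showed that the iterated logarithm is necessary and found its constant. Confidence radii of this order [3] improve the radius of [1], and such radii are used for bandit multiple testing in [4], with a separate charge for each arm. Theories that fix the instance and send the error levels to zero [5, 6, 7] do not see the terms $L_J$. For simple hypotheses, other streams cannot improve on the best single-stream test for a given deadline [8]. Here the other arms help by revealing which deadline to aim for.

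The closest work concerns best-arm identification [9, 10, 11, 12]. There, up to constant factors, the total number of pulls needs only one term $d^{-2}\log\log(1/d)$. The fact that many nearly tied arms are unlikely to look decided at once is already used in [10, 11]. We count rounds instead, and obtain the leading constant, the dependence on all gap ratios, and the effect of the base arm.

## 2 The Algorithm

The algorithm evaluates (1) at the vector $\hat\mu^t$ of empirical means. It has a parameter $\gamma\in(0,1/2)$ and a constant $K=K(\gamma)\ge4/\gamma^2$, fixed in Theorem 2.

> **Algorithm 1** Plug-in Multiple Hypothesis Testing
>
> **Input:** $\mathcal M,\epsilon,s,r,\alpha,\beta,\gamma$
>
> **Initialize:** $t=\lceil s^2/h^2\rceil$
>
> 1. Observe all arms up to round $t$ and compute $\hat\mu^t$.
> 2. If $(1-\gamma)^5t\ge T^\sharp(\hat\mu^t)$ and $t\ge KU(\hat\mu^t)$, stop. Reject the arms that are different under $\hat\mu^t$ and accept the others.
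> 3. Otherwise set $t\leftarrow\lceil(1+\gamma)t\rceil$ and return to step 1.

We call these values of $t$ *checking times*. Since $D_J$ increases with $J$, the maximum in $T^\sharp$ is attained at a singleton or at an initial segment of the sorted arms. So at most $2m$ sets need to be examined.

Unlike the algorithm of [1], this one observes all arms until it stops. Its guarantees concern rounds, and we make no attempt to keep $K$ small.

Write $\kappa=1+1/r\le2$. For $\theta\in\mathbb R^J$ with $|J|=n$, put

$$u=\frac{\sum_i\theta_i}{n+r},\qquad Q(\theta)=\sum_i\theta_i^2-\frac{(\sum_i\theta_i)^2}{n+r}.$$

Let $w(\theta)$ be the vector with base coordinate $-u$, coordinates $\theta_i-u$ on $J$, and zeros elsewhere. Then $\|w(\theta)\|^2=Q(\theta)$.

**Lemma 1.** *Let $x$ be a mean vector and let $|J|=n$. At $x$ we have:*

*(a) $\sum_{i\in J}d_i^2/(1+n/r)\le D_J^2\le\sum_{i\in J}d_i^2$, and $D_{\{i\}}^2=d_i^2/\kappa$.*

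*(b) $D_J^2\ge ns^2/(4U)$.*

*(c) If $x_i=x_0+e_i\epsilon+\theta_i$ with $e_i=\pm1$ and $|\theta_i|\le\epsilon/(2m)$ for all $i\in J$, then $D_J^2=Q(\theta)$. This distance is attained at $x-w(\theta)$.*

*Proof.* Moving only the arms of $J$ gives the upper bound in (a). For any displacement $y$, the triangle and Cauchy–Schwarz inequalities give $\sum_{i\in J}(y_i-y_0)^2\le(1+n/r)\|y\|^2$. This gives the lower bound.

Suppose that the target boundaries $e_i\epsilon$ are fixed, with offsets $\theta_i$. The squared distance is then the minimum over $u'$ of $ru'^2+\sum_i(\theta_i-u')^2$. This equals $Q(\theta)$ and is attained at $u'=u$. The case $n=1$ completes (a). In (c), sending any arm to its other boundary costs at least $\epsilon^2/2>\sum_i\theta_i^2$, so (c) follows.

For (b), let $k=\lceil n/2\rceil$. At least $n/2$ arms of $J$ have squared gap at least $d_{(k)}^2\ge s^2(1+n/r)/(2U)$. Now apply (a). □

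## 3 Analysis

In all proofs we rescale so that $s=1$, and number the arms so that $d_1\le\dots\le d_m$. We write $[n]=\{1,\dots,n\}$. At a checking time $t$, put

$$a_j=\sqrt t\,d_j,\qquad \hat a_j=\sqrt t\,d_j(\hat\mu^t),\qquad \xi_j=\sqrt t(\hat\mu_j^t-\mu_j),\qquad\zeta_j=\xi_j-\xi_0,$$

$$M_n=\max_{j\in[n]}|\zeta_j|,\qquad R_n^2=r\xi_0^2+\sum_{j\in[n]}\xi_j^2.$$

Always $|\hat a_j-a_j|\le|\zeta_j|$. If the empirical label of arm $j$ is wrong, then $|\zeta_j|\ge a_j+\hat a_j$. Since $D_{[n]}$ is a distance involving only the base and the arms of $[n]$,

$$\sqrt t\,\big|D_{[n]}(\hat\mu^t)-D_{[n]}(\mu)\big|\le R_n.\tag{2}$$

For $q\in(0,1)$ we also have

$$\mathbb P\big[M_n^2/(2\kappa)\ge z\big]\le2ne^{-z},\qquad\mathbb P\big[qR_n^2/2\ge z\big]\le(1-q)^{-n}e^{-z}.\tag{3}$$

The first inequality is a union of subgaussian tail bounds. For the second, let $Z$ be 1-subgaussian and $N$ an independent standard normal. Then $\mathbb Ee^{qZ^2/2}=\mathbb Ee^{\sqrt qZN}\le(1-q)^{-1/2}$. Apply Markov's inequality to the at most $n+1\le2n$ independent squares in $R_n^2$.

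### 3.1 FWER of the Algorithm

The union bound in [1] distributes the error over time by a fixed schedule. The proof below instead spends it near the times $1/d_j^2$ of the true instance. The algorithm does not need to know these times.

**Theorem 2.** *There is a $K$, depending only on $\gamma$, for which Algorithm 1 has $E_1\le\alpha$ and $E_2\le\beta$ under Assumption 1.*

*Proof.* Let $\ell=\log(1/\alpha)$ and $A_n=\sqrt t\min(h,d_{n+1})$, with $d_{m+1}=\infty$. For each checking time and each $n\le m$, consider the events

$$M_n^2\ge\max\Big\{\frac{2\kappa\ell}{1-\gamma},\ \frac{K\log(n+1)}9,\ \frac a4\Big\}\qquad\text{for each }a\in\{a_n,A_n\}\text{ with }a\ge1,\tag{4}$$

$$\frac{(1-\gamma)R_n^2}2\ge\ell+(1+\gamma)\log(1+\log A_n)-3+\frac{\gamma Kn}{64}\qquad\text{if }A_n\ge1.\tag{5}$$

Suppose that the algorithm stops at $t$ and rejects a close arm $i$. We show that one of these events occurs. The two stopping conditions give

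$$\zeta_i^2\ge\hat a_i^2\ge\frac{2\kappa\ell}{1-\gamma},\qquad\max_{k\in[n]}\hat a_k^2\ge K\log(n+1)\quad\text{for all }n.\tag{6}$$

*Case 1: some $j\ge i$ has $a_j\ge1$ and $|\zeta_j|\ge a_j/2$.* Then $M_j^2\ge a_j/4$, and $\hat a_k\le a_j+M_j\le3M_j$ for all $k\le j$. By (6), event (4) occurs with $n=j$ and $a=a_j$.

Outside Case 1 we have $a_i<1$, because $|\zeta_i|\ge a_i$. Let $n\ge i$ be the number of arms with $a_j<1$. Then $A_n\ge1$, since $t\ge h^{-2}$, and $\hat a_j\ge a_j/2$ for all $j>n$. Also, by (6),

$$M_n\ge\sqrt{K\log(n+1)}-1\ge\tfrac13\sqrt{K\log(n+1)}.$$

*Case 2: Case 1 fails and $M_n^2\ge A_n/4$.* Then (4) occurs with $a=A_n$.

*Case 3: Case 1 fails and $M_n^2<A_n/4$.* Now $\hat a_j\le2\sqrt{A_n}$ for $j\le n$, so $\rho_{[n]}(\hat\mu^t)\ge\sqrt{A_n}/4$. For $x\ge0$ we have $\max(1,1+x/2-\log4)\ge(1+x)/4$. Hence

$$\hat L:=L_{[n]}(\hat\mu^t)\ge\log(1+\log A_n)-\log4.$$

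Put $W=\sqrt t\,D_{[n]}(\hat\mu^t)$. The stopping conditions and Lemma 1(b) give

$$(1-\gamma)^5W^2\ge2(\ell+\hat L),\qquad W^2\ge Kn/4.$$

By Lemma 1(a), $\sqrt t\,D_{[n]}(\mu)\le\sqrt n\le\gamma W$. So (2) gives $R_n\ge(1-\gamma)W$, and

$$\frac{(1-\gamma)R_n^2}2=\frac{(1-\gamma)^2R_n^2}2+\frac{\gamma(1-\gamma)R_n^2}2\ge\frac{\ell+\hat L}{1-\gamma}+\frac{\gamma Kn}{64}.$$

Since $\hat L\ge0$ and $(1+\gamma)\log4\le3$, event (5) occurs.

It remains to add the probabilities. On (4),

$$\frac{M_n^2}{2\kappa}\ge\ell+\frac{\gamma M_n^2}4\ge\ell+\frac{\gamma K\log(n+1)}{72}+\frac{\gamma a}{32}.$$

By (3), events (4) and (5) have probabilities at most

$$2n\alpha(n+1)^{-\gamma K/72}e^{-\gamma a/32}\qquad\text{and}\qquad e^3\alpha\gamma^{-n}e^{-\gamma Kn/64}(1+\log A_n)^{-1-\gamma}.$$

For fixed $n$, each of $a_n$ and $A_n$ is a constant multiple of $\sqrt t$. Its successive values in $[1,\infty)$ are therefore at least $(1+\gamma)^{k/2}$, for $k=0,1,\dots$. Summing over checking times gives

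$$E_1\le\alpha\,C_\gamma\sum_{n\ge1}\Big(n(n+1)^{-\gamma K/72}+\gamma^{-n}e^{-\gamma Kn/64}\Big),$$

where $C_\gamma$ depends only on $\gamma$. The sum tends to zero as $K\to\infty$, so a large $K$ gives $E_1\le\alpha$. The same proof with $\ell=\log(1/\beta)$ and a wrongly accepted arm gives $E_2\le\beta$. □

### 3.2 Run Time of the Algorithm

**Theorem 3.** *For each $\eta\in(0,1)$ there are $\gamma$ and $C$, depending only on $\eta$, such that under Assumption 1 Algorithm 1 satisfies*

$$\mathbb P[S>T]\le e^{-T/(CU)}\qquad\text{for all }T\ge(1+\eta)T^\sharp+CU.$$

*In particular, it is valid and $\mathbb E[S]\le(1+\eta)T^\sharp+2CU$.*

*Proof.* At a checking time $t$, let $H_t$ be the event that $|\zeta_j|\le\gamma a_j$ for all $j$ and $R_n\le\gamma\sqrt t\,D_{[n]}$ for all $n$.

On $H_t$, all empirical labels are right and every gap has relative error at most $\gamma$. Hence $U(\hat\mu^t)\le4U$ and $\rho_J(\hat\mu^t)\le3\rho_J$, so that $L_J(\hat\mu^t)\le L_J+1$.

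If $J$ is a singleton or one of the sets $[n]$, then $D_J(\hat\mu^t)\ge(1-\gamma)D_J$, by Lemma 1(a) and (2). Any other $J$ has $L_J=0$. For such a set, choose $i\in J$ with $\ell_i=\ell_J$ and use $D_J(\hat\mu^t)\ge(1-\gamma)D_{\{i\}}$. With Lemma 1(b), this yields

$$T^\sharp(\hat\mu^t)\le(1-\gamma)^{-2}(T^\sharp+8U).$$

So $H_t$ implies $S\le t$ whenever $t\ge(1-\gamma)^{-7}(T^\sharp+8U)+4KU$.

Put $x=\gamma^2t/U$. By the definition of $U$, Lemma 1(b), and (3) with $q=1/2$,

$$\mathbb P[H_t^c]\le\sum_{j\ge1}2(j+1)^{-x/4}+\sum_{n\ge1}2^ne^{-nx/16}\le e^{-x/32}$$

once $x$ exceeds an absolute constant.

The first checking time is at most $2U$, and $U\ge1$. So for $T\ge2U$ there is a checking time in $[(T-1)/(1+\gamma),\,T]$. Choose $\gamma$ with $(1+\gamma)(1-\gamma)^{-7}\le1+\eta$, and then take $C$ large. This gives the tail bound, and integrating it bounds $\mathbb E[S]$. □

### 3.3 Lower Bounds on the Run Time

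In this subsection the noise is Gaussian and the algorithm is any Gaussian-valid one. If a mean vector $\nu$ has arm $i$ on the boundary, then

$$\mathbb P_\nu[S<\infty,\ i\text{ rejected}]\le\alpha,\qquad\mathbb P_\nu[S<\infty,\ i\text{ accepted}]\le\beta.\tag{7}$$

Indeed, $\nu$ is a limit of instances in which $i$ is close, and also of instances in which it is different. The laws of the first $t$ rounds converge in total variation. This gives (7) with $S\le t$ in place of $S<\infty$, and we let $t\to\infty$.

The next lemma is a quantitative form of the argument of Farrell [2] and of Chen and Li [9]. It shows that different scales compete for the probability in (7).

**Lemma 4.** *Let $\nu$ have arm $i$ on the boundary, and let $\|w\|=1$, $b\ge0$ and $\eta\in(0,1)$. Fix a label for arm $i$, and let $\ell$ be the corresponding value of $\ell_i$. Let $Z$ be the set of $z>0$ for which $\nu+zw$ is an instance giving arm $i$ this label and*

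$$\mathbb P_{\nu+zw}[S\le2s^2b/z^2]>\alpha+\beta+\eta.$$

*Then $\int_Zdz/z\le B:=C_\eta e^{(1+\eta)b-\ell}$, where $C_\eta$ depends only on $\eta$. Moreover, $Z$ is empty if $B<1$.*

*Proof.* Let $G$ be the event that the algorithm stops and gives arm $i$ the fixed label. By (7), $\mathbb P_\nu[G]\le e^{-\ell}$. For $z\in Z$, the opposite label is an error and has probability at most $\alpha+\beta-e^{-\ell}$. Therefore

$$\mathbb P_{\nu+zw}[G,\ S\le2b/z^2]>e^{-\ell}+\eta.$$

Over $t$ rounds the divergence between the two laws is $tz^2/2$. By Pinsker's inequality, $\mathbb P_{\nu+zw}[G,\ S\le\eta^2/z^2]\le e^{-\ell}+\eta/2$. So the event

$$F_z=G\cap\{\eta^2/z^2<S\le2b/z^2\}$$

has probability at least $\eta/2$ under $\nu+zw$.

Let $p=1+\eta/2$. The likelihood ratio $\Lambda$ of the first $\lfloor2b/z^2\rfloor$ rounds satisfies $\mathbb E_\nu\Lambda^p\le e^{p(p-1)b}$. Hölder's inequality then gives

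$$\mathbb P_\nu[F_z]\ge(\eta/2)^{p/(p-1)}e^{-pb}.\tag{8}$$

Since $F_z\subseteq G$, this proves the last claim for a large enough $C_\eta$.

A given outcome belongs to $F_z$ only for $z$ in an interval of logarithmic length $\log^+(\sqrt{2b}/\eta)$. Thus

$$\int_Z\mathbb P_\nu[F_z]\,\frac{dz}z\le e^{-\ell}\log^+(\sqrt{2b}/\eta).$$

Combine this with (8) and $\log^+(\sqrt{2b}/\eta)=O_\eta(e^{\eta b/2})$. □

The iterated logarithm cannot be forced at every instance. Theorems 2 and 3 remain true with any smaller $h$, and for one arm the choice $h=d$ removes it at that gap. We therefore prove the lower bound for most instances.

Fix any signs $e_i,e_i'\in\{\pm1\}$ and any numbers $Y_1,\dots,Y_m\ge1$. Independently draw $y_n$ uniformly from $[0,Y_n]$ and $\mu_0$ uniformly from $[0,h]$, taking $\mu_0=0$ if $r=\infty$. Set

$$d_i=he^{-y_i-\dots-y_m},\qquad\mu_i=\mu_0+e_i\epsilon+e_i'd_i.\tag{9}$$

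The labels depend only on the signs, and $\rho_{[n]}=e^{y_n}$. The choice of the $Y_n$ allows clusters of comparable gaps separated by jumps of any size.

**Theorem 5.** *For each $\eta\in(0,1)$ there is a $C$, depending only on $\eta$, with the following property. For every Gaussian-valid algorithm, with probability at least $1-\eta$ over (9), the Gaussian instance $\mu$ satisfies*

$$\mathbb P_\mu\Big[S\le(1-\eta)T^\sharp(\mu)-\frac{Cms^2}{d^2}\Big]\le\alpha+\beta+\eta.$$

*Proof.* Take $C_\eta\ge1$ from Lemma 4 and put $c=\log(6m\,10^mC_\eta/\eta)=O_\eta(m)$. Say that $T$ is *too short* for $\mu$ if $\mathbb P_\mu[S\le T]\le\alpha+\beta+\eta$. Negative numbers are always too short.

*Single arms.* Apply the last claim of Lemma 4 on the ray to $\mu$ from the nearest vector with arm $i$ on the boundary. It shows that for every $\mu$ and $i$,

$$2\big((1-\eta)\ell_i-c\big)/D_{\{i\}}^2\quad\text{is too short.}\tag{10}$$

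*Initial segments.* Fix $n$ and let $b_n=(1-\eta)\big(\ell_{[n]}+\log(1+Y_n)\big)-c$. Call $\mu$ *$n$-exceptional* if $y_n\ge\log(2m)$ and $2b_n/D_{[n]}^2$ is not too short. We show that this has probability at most $\eta/m$. We may assume $b_n\ge0$.

Put $\lambda=d_n$ and $v=(e_i'd_i/\lambda)_{i\le n}$. Condition on $y_1,\dots,y_{n-1}$. This fixes $v$ and $u=\sum_iv_i/(n+r)\in[-1,1]$. On their range, the remaining variables $(\lambda,\mu_0,d_{n+1},\dots,d_m)$ have density

$$\frac1{hY_n\cdots Y_m}\cdot\frac1\lambda\prod_{j>n}\frac1{d_j}.$$

Suppose that $y_n\ge\log(2m)$, and let $\nu=\mu-\lambda w(v)$. By Lemma 1(c), $\nu$ has all arms of $[n]$ on the boundary, and $D_{[n]}=\lambda\|w(v)\|$. The vector $\nu$ is determined by

$$\nu_0=\mu_0+\lambda u,\qquad d_j'=d_j-e_j'\lambda u\quad(j>n).$$

For each $\lambda$ this change of variables is a translation. Since $\lambda\le d_j/2$ for $j>n$, we have $d_j'/d_j\in[1/2,3/2]$. So replacing $d_j$ by $d_j'$ in the density costs a factor of at most $2^m$.

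With $d'_{m+1}=h$, the new variables lie in the region

$$\nu_0\in[-h,2h],\qquad\log(d_{j+1}'/d_j')\in[-2,Y_j+2]\quad(j>n).$$

This region does not depend on $\lambda$. Its measure, taken uniform in $\nu_0$ and in the $\log d_j'$, is at most $3h\,5^m\prod_{j>n}Y_j$.

For each fixed $\nu$, apply Lemma 4 in the direction of $w(v)$, to an arm $i\le n$ with $\ell_i=\ell_{[n]}$. The exceptional values of $\lambda$ have logarithmic measure at most $C_\eta e^{-c}(1+Y_n)$. By Fubini's theorem, the probability of being $n$-exceptional is at most

$$3\cdot10^mC_\eta e^{-c}\,\frac{1+Y_n}{Y_n}\le\frac\eta m.$$

For $r=\infty$ we have $u=0$, and the same calculation applies without the variable $\mu_0$.

*Conclusion.* With probability at least $1-\eta$, $\mu$ is exceptional for no $n$. For such a $\mu$, let $J$ attain the maximum in (1). Recall that $D_J^2\ge d^2/2$.

If $J=[n]$ with $y_n\ge\log(2m)$, then

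$$(1-\eta)T^\sharp\le2b_n/D_{[n]}^2+4c/d^2,$$

and the first term on the right is too short.

Otherwise $L_J\le\log(1+\log2m)\le m$. Choosing $i\in J$ with $\ell_i=\ell_J$ gives

$$(1-\eta)T^\sharp\le2\big((1-\eta)\ell_i-c\big)/D_{\{i\}}^2+4(c+m)/d^2,$$

and (10) applies. □

For fixed $m$ and $\alpha,\beta\to0$, Theorems 3 and 5 agree to first order on most instances (9), however the $Y_n$ vary with $\alpha$ and $\beta$.

The remainder $U$ also has the right order for every $m$, provided $r\ge m$, $d\le h$ and $\alpha+\beta\le1/4$. This follows from a standard second-moment argument [13], which we include for completeness. A related bound for equal gaps appears in [4].

**Proposition 6.** *For every Gaussian-valid algorithm, every Gaussian instance and every $n\le m$,*

$$\mathbb P\big[S\le s^2\log(n+1)/d_{(n)}^2\big]\le\alpha+\beta+\tfrac12.$$

*Proof.* Let $t=\lfloor\log(n+1)/d_n^2\rfloor$. For $i\le n$, let $\mathbb P_i$ be the law of $t$ rounds after moving only arm $i$ to its nearest boundary. Under $\mathbb P$, the ratios $d\mathbb P_i/d\mathbb P$ are independent, with mean one and variance $e^{td_i^2}-1\le n$. Their average has variance at most one, so $n^{-1}\sum_i\mathbb P_i$ is within total variation $1/2$ of $\mathbb P$. By (7), $\mathbb P_i[S\le t]\le\alpha+\beta$ for each $i$. □

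## 4 The Price of an Unknown $\mu_0$

We first extend Farrell's theorem to $m$ arms. Fix $v\in\mathbb R^m$ with no zero coordinate, and consider the Gaussian instances $\mu_i=\mu_0+\epsilon+\lambda v_i$. Let $\bar S(\lambda)$ be the supremum of $\mathbb E[S]$ over $\mu_0$.

**Corollary 7.** *For fixed $m,r,\alpha,\beta$ and $v$,*

$$\inf\ \limsup_{\lambda\downarrow0}\frac{\lambda^2\bar S(\lambda)}{\log\log(1/\lambda)}=\frac{2s^2(1-\alpha-\beta)}{\sum_iv_i^2-(\sum_iv_i)^2/(m+r)}.$$

*The infimum may be taken over valid algorithms or over Gaussian-valid ones.*

*Proof.* For the upper bound, use the following algorithm. Before sampling, it rejects all arms with probability $(1-\eta)\alpha$ and accepts all arms with probability $(1-\eta)\beta$. Otherwise it runs Algorithm 1 at levels $\eta\alpha$ and $\eta\beta$. This algorithm is valid.

As $\lambda\downarrow0$, only $L_{\mathcal M}$ among the $L_J$ is unbounded. By Lemma 1,

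$$T^\sharp=\frac{2\log\log(1/\lambda)+O(1)}{\lambda^2Q(v)},\qquad U=O(\lambda^{-2}).$$

Apply Theorem 3 and let $\eta\downarrow0$.

For the lower bound, let $\nu=(0,\epsilon,\dots,\epsilon)$. For small $\lambda$, the instances $\nu+\lambda w(v)$ belong to the family and have constant labels. Apply Lemma 4 with $b=(1-\eta)\log Y$. The exceptional values of $\lambda$ have logarithmic measure $O(Y^{1-\eta^2})=o(Y)$. So for large $Y$, some $\lambda\in[e^{-2Y},e^{-Y}]$ has

$$\bar S(\lambda)\ge(1-\alpha-\beta-\eta)\,\frac{2(1-\eta)\log Y}{\lambda^2Q(v)}.$$

Since $\log\log(1/\lambda)\le\log(2Y)$, letting $Y\to\infty$ and then $\eta\downarrow0$ finishes the proof. □

For known $\mu_0$ and $v=(1,\dots,1)$, the constant is $2s^2(1-\alpha-\beta)/m$. In this limit, **all $m$ arms can be decided $m$ times faster than one of them could be decided alone.**

No rule that waits for a valid one-arm test of each arm can gain this factor, because the case $m=1$ bounds its run time from below. Such rules include Algorithm 1 of [1] with any admissible confidence radius, and Holm-type refinements built on per-arm anytime-valid $p$-values.

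The gain can grow as the gap shrinks. For known $\mu_0$, fixed $\alpha,\beta$ and $m=\lceil\log\log(1/d)\rceil$ arms of gap $d$, Theorem 3 gives $\mathbb E[S]=O(s^2d^{-2}\log\log\log(1/d))$.

Now let $r$ be finite. Define the *price* $\pi(m,r)$ as the infimum of the numbers $c$ with the following property. For every Gaussian-valid known-base algorithm with run time $S$, there are a constant $c'$ and a Gaussian-valid algorithm with $r$ base pulls per round whose run time $S'$ satisfies

$$\mathbb E_\mu[S']\le c\,\mathbb E_\mu[S]+c'\qquad\text{on all Gaussian instances.}$$

As before, the known-base algorithm receives the data $X_i^t-\mu_0$.

**Theorem 8.** *For all $m,r\in\mathbb N$ and $\alpha+\beta<1$, we have $\pi(m,r)=1+m/r$.*

*Proof.* For the upper bound we simulate the known-base algorithm. Average the vectors $(X_i^t-X_0^t)_{i\in\mathcal M}$ over a block of $m+r$ rounds. The average has mean $(\mu_i-\mu_0)_i$ and covariance

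$$\frac{I+\mathbf 1\mathbf 1^\top/r}{m+r}\preceq\frac Ir.$$

Add independent Gaussian noise to obtain a vector $V$ with covariance exactly $I/r$. Draw independent standard Gaussian vectors $N_1,\dots,N_r$, with average $\bar N$. The vectors $V+N_k-\bar N$ are independent, with mean $(\mu_i-\mu_0)_i$ and covariance $I$. They are therefore $r$ exact rounds of known-base data.

The simulation has the same error probabilities as the original algorithm, and

$$S'=(m+r)\lceil S/r\rceil\le(1+m/r)S+m+r.$$

For the lower bound, take $v=(1,\dots,1)$ in Corollary 7. Some known-base algorithm has limit superior at most $(1+\eta)\,2(1-\alpha-\beta)/m$. Every algorithm with $r$ base pulls has limit superior at least $2(1-\alpha-\beta)(m+r)/(mr)$. Hence $(1+\eta)c\ge1+m/r$ for every $\eta>0$. □

With one base pull per round, the factor four caused by doubling the radius in [1] exceeds the true price when $m\le2$. For $m\ge4$, no modification can guarantee a factor of four against all known-base algorithms.

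The large price requires very small gaps. In the last row of Table 1, the ratio to the first row is $2$ while $L\le\ell(m-1)/(m+1)$, and it reaches $m+1$ at $L=(m-1)\ell$.
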